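# LARGE POOL PATHS OF MIMICKING INDICATOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An indicator point process in $\{0,1\}^n$ can be replaced by a Markov chain with the same distribution at every fixed time. We ask what this does to the path of the defaulted fraction as $n\to\infty$, for bounded intensities and a fixed horizon. In an exchangeable pool, the path freezes at a single random quantile if the limiting distribution functions are Hölder of order above $1/2$, uniformly away from time zero. Below $1/2$ this can fail. For homogeneous doubly stochastic pools with intensity bounded away from zero, we identify the limit with no regularity assumption. It need not be Markov. In a one-factor doubly stochastic pool with a compact family of positive continuous loadings, the chain recovers the true path law for every factor if and only if the loadings are complete in $L^1$ before the horizon. For exponential loadings with equally spaced decay rates, the worst-case error has exact order $\log\log n/\log n$.

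## 1 INTRODUCTION

An indicator point process $N=(N^1,\dots,N^n)$ records which of $n$ events have occurred by each date. In credit risk the events are defaults of the names in a pool, and in reliability they are failures of components. The intensities $\lambda^i$ usually depend on random factors, so that $N$ has memory. Consider the Markov chain $M$ on $\mathbb S=\{0,1\}^n$ that starts at zero and has transition rates

$$p_n^i(t,B)=\mathbb E\big(\lambda^i_t\mathbf 1(N^i_t=0)\mid N_t=B\big).\tag{1}$$

Then $M_t$ and $N_t$ have the same law for each $t$ (Giesecke et al. 2010, Proposition 3.1). Giesecke and Shkolnik (2010) use this *mimicking chain* to extend their importance sampling scheme to non-Markov models, and analyze the scheme as $n\to\infty$.

Their rare event involves one date, but a simulation of $M$ produces whole paths. It is natural to ask whether these paths resemble those of $N$ in a large pool. The answer decides whether they can serve as stress scenarios, or be used for losses over a future period. Let $C=1_n\cdot M$ count the transitions of $M$. We compare the loss paths

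$$L^n=\frac{1_n\cdot N}{n}\qquad\text{and}\qquad Z^n=\frac Cn .$$

Suppose that $L^n_t$ has a limit law $\nu_t$ with quantile function $q_t$. The *quantile process* is $t\mapsto q_t(U)$, where $U$ is a single uniform variable. Section §2 shows that for exchangeable pools, with any combination of factors and contagion, $Z^n$ converges to this process under a Hölder condition on $\nu_t$ with critical exponent $1/2$. Section §3 finds the limit for homogeneous doubly stochastic pools, where the rank $U$ diffuses inside the atoms of $\nu_t$. Section §4 determines when heterogeneous factor loadings restore the true dynamics, and gives the exact rate for exponential loadings. Section §5 contains two explicit examples.

Mimicking goes back to Gyöngy (1986). Applied to the default count, it gives the local intensity model (Cont and Minca 2013). It is well known that mimicking may distort the joint law at several dates, and the usual remedy is to enlarge the state (Lopatin and Misirpashaev 2008, Brunick and Shreve 2013). A smooth scalar differential equation preserves the order of its solutions, so freezing is to be expected when the rates have a smooth limit. This observation also appears in the theory of rectified flows (Liu, Gong, and Liu 2023). Our results assume no regularity of the rates (1), which are rarely known in closed form. The closest probabilistic work is that of Lowther (2009), who shows that limits of scalar diffusions remain Markov under a one-sided Lipschitz condition on the drift, and of Boubel and Juillet (2022), who attach a canonical Markov version of the quantile process to any family of marginals. The limit in Section §3 can differ from both the quantile process and its Markov version.

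We work on a fixed interval $[0,T]$. The process $N$ starts at zero, has no simultaneous transitions, and has intensities $0\le\lambda^i\le1$. The rates (1) are set to zero at states of probability zero. The compensators of $L^n$ and $Z^n$ are nondecreasing and 1-Lipschitz, and their martingale parts have variance at most $T/n$. Both sequences are therefore tight, with nondecreasing 1-Lipschitz limits. We write $\Rightarrow$ for convergence in distribution. The positive constants $A$ and $c$ do not depend on $n$ and may change from line to line.

## 2 EXCHANGEABLE POOLS

Suppose that the law of $N$ is invariant under permutations of the names. That law determines (1) for almost every $t$, so $C$ is a birth chain with rates

$$r(t,m)=\mathbb E\Big(\sum_i\lambda_t^i\mathbf 1(N^i_t=0)\ \Big|\ 1_n\cdot N_t=m\Big)\le n.\tag{2}$$

For an arbitrary $N$, the rates (2) define the local intensity model. Lemma 1 and Theorem 1 apply to that model without exchangeability.

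### 2.1 Overtaking Bound

Let $C'$ be an independent copy of $C$. We bound the probability that one copy catches up with the other in terms of the marginals alone. For an integer $h\ge0$, put

$$Q_u(h)=\max_{m\in\mathbb Z}\mathbb P(m<C_u\le m+h).$$

**Lemma 1.** *Let $C$ be a birth chain with rates at most $n$. For $s<t$ and integers $j$ and $h\ge1$,*

$$\mathbb P\big(C'_s\le j<C_s,\ C_t\le C'_t\big)\le Q_s(h-1)^2+\frac nh\int_s^tQ_u(h)^2\,du.\tag{3}$$

**Proof.** Let $D=C-C'$, $G=\{C_s>j\}$ and $G'=\{C_s'>j\}$. For $u\ge s$, define $g_u(m)=\mathbb P(G\mid C_u=m)$ on the support of $C_u$.

We first show that $g_u$ is nondecreasing, by the path switching argument of Karlin and McGregor (1959). Let $m'<m$. On the event $(G'\setminus G)\cap\{C_u=m,C_u'=m'\}$, the process $D$ changes sign. It moves by unit steps, so it vanishes somewhere in $[s,u]$. Exchanging the two paths after the first such time preserves their joint law and maps this event into $(G'\setminus G)\cap\{C_u=m',C'_u=m\}$. Hence
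$$g_u(m')(1-g_u(m))\le g_u(m)(1-g_u(m')),$$
which gives $g_u(m')\le g_u(m)$.

Let $\psi(x)=\max(-1,\min(x/h,1))$ and

$$\Theta(u)=\mathbb E[(\mathbf 1_G-\mathbf 1_{G'})\psi(D_u)]=2\,\mathbb E[\psi(D_u);G\setminus G'].$$

Applying Dynkin's formula and conditioning on $(C_u,C_u')$, we get

$$\Theta(t)-\Theta(s)=\int_s^t\mathbb E\big[(g_u(C_u)-g_u(C'_u))\,\Gamma_u\big]\,du,$$

where

$$\Gamma_u=r(u,C_u)[\psi(D_u+1)-\psi(D_u)]-r(u,C_u')[\psi(D_u)-\psi(D_u-1)].$$

Both terms of $\Gamma_u$ lie in $[0,n/h]$ and vanish when $|D_u|>h$.

For each $y$ there is an integer $m$ such that $g_u(C_u)>y$ exactly when $C_u>m$. If $C_u'\le m<C_u$ and $|D_u|\le h$, then $C'_u\in(m-h,m]$ and $C_u\in(m,m+h]$. Therefore

$$\mathbb E\big[|g_u(C_u)-g_u(C_u')|;\,|D_u|\le h\big]=2\int_0^1\mathbb P\big(g_u(C'_u)\le y<g_u(C_u),\,|D_u|\le h\big)\,dy\le2Q_u(h)^2 .$$

It follows that $\Theta(s)-\Theta(t)\le(2n/h)\int_s^tQ_u(h)^2du$.

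On $G\setminus G'$ we have $\psi(D_s)\ge0$, and $\psi(D_s)=1$ unless $D_s\le h-1$. Thus $\Theta(s)\ge2\mathbb P(G\setminus G')-2Q_s(h-1)^2$. Finally, $\Theta(t)\le2\mathbb P(G\setminus G')-2\mathbb P(G\setminus G',D_t\le0)$. These three inequalities give (3). □

For example, if $\mathbb P(C_u=m)\le A/n$ for all $m$ and $u\in[s,t]$, then the choice $h=1$ bounds (3) by $A^2(t-s)/n$.

### 2.2 Freezing

Suppose that $L^n_t\Rightarrow\nu_t$ for every $t$, and let $\omega_t(\delta)=\sup_x\nu_t[x,x+\delta]$.

**Condition 1.** *For every $s\in(0,T)$,*

$$\liminf_{\delta\downarrow0}\frac1\delta\int_s^T\omega_t(\delta)^2\,dt=0.$$

The condition holds if, for some $\gamma>1/2$,

$$\sup_{s\le t\le T}\omega_t(\delta)=O(\delta^\gamma)\quad\text{for every }s>0.\tag{4}$$

It also holds if the $\nu_t$ have densities $\rho_t$ with $\int_s^T\!\int\rho_t^2\,dx\,dt<\infty$ for every $s>0$. Indeed, $\omega_t(\delta)^2/\delta\le\sup_x\int_x^{x+\delta}\rho_t^2$, and dominated convergence applies.

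**Theorem 1.** *Let $N$ be exchangeable, with $L^n_t\Rightarrow\nu_t$ for every $t$. Under Condition 1, $Z^n$ converges in distribution to the quantile process $(q_t(U))_{t\le T}$.*

**Proof.** Let $Z$ be a subsequential limit and $Z'$ an independent copy. Apply (3) with $j=\lfloor xn\rfloor$ and $h=\lceil\delta n\rceil$. Weak convergence on $[0,1]$ gives $\limsup_nQ_u(h)\le\omega_u(\delta)$. By the portmanteau theorem and the reverse Fatou lemma,

$$\mathbb P(Z'_s<x<Z_s,\ Z_t<Z_t')\le\omega_s(\delta)^2+\frac1\delta\int_s^t\omega_u(\delta)^2du.$$

Condition 1 implies that $\nu_s$ has no atoms for almost every $s$. For such $s$, the right side tends to zero along a sequence $\delta\downarrow0$. A union over rational $x$ gives $\mathbb P(Z_s'<Z_s,\,Z_t<Z'_t)=0$. Continuity of the paths extends this to all $s<t$.

Consequently, two independent copies of $(Z_{t_1},\dots,Z_{t_k})$ are almost surely comparable in the coordinatewise order. Incomparability is an open condition, so the support of this vector is totally ordered. The only law with totally ordered support and marginals $\nu_{t_i}$ is that of $(q_{t_1}(U),\dots,q_{t_k}(U))$. This identifies $Z$. □

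Under Condition 1, then, mimicking preserves the limiting loss path only if that path was already a quantile process.

### 2.3 Critical Exponent

To show that $1/2$ cannot be lowered, we construct a process that shuffles ranks without creating atoms. It compresses small groups of scenarios into very short intervals, where they can be shuffled quickly by the same method. Depauw (2003) uses self-similar mixing in a related way for planar transport equations.

Fix an integer $K\ge2$. Let $\mathcal P_1$ be the partition of $[0,1]$ at the multiples of $1/K$, and $\mathcal P_2$ the partition at the odd multiples of $1/(2K)$. Set

$$k=\lceil\log_2(8K^2+4)\rceil,\qquad R=k(2K^2+1),\qquad\ell=\frac1{2R},\qquad\tau=4R.$$

Form a list of $R$ partitions from the alternating sequence $\mathcal P_1,\mathcal P_2,\dots,\mathcal P_1$ of length $2K^2+1$ by repeating each term $k$ times in a row.

We define *mixers* $(z_u)_{u\le\tau}$ in $[0,1]$, with $z_0$ uniform. The mixer of depth 0 is

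$$z_u=\min(z_0,1-u)\ \ (u\le1),\qquad z_u=V\min(u-1,1)\ \ (u\ge1),\tag{5}$$

where $V$ is an independent uniform variable. The mixer of depth $d+1$ performs one round for each partition in the list. A round has three steps.

- In one time unit, shrink each block linearly about its midpoint to length $\ell$.
- In $\ell\tau=2$ time units, run in each block the mixer of depth $d$, with fresh randomness and with space and time scaled by $\ell$.
- In one time unit, expand the blocks linearly to their original positions.

All paths are 1-Lipschitz, and $z_\tau$ is uniform. Let $P_d$ be the transition operator from $z_0$ to $z_\tau$ on $L^2[0,1]$, and let $\Pi$ be the projection onto the constants.

**Lemma 2.** *The mixer of depth $d$ satisfies $\|P_d-\Pi\|\le1/2$. For every $u$ and $0\le j\le d$, the law of $z_u$ gives mass at most $K^{-j}$ to any interval of length $\ell^j$.*

**Proof.** Both claims hold for $d=0$, since $P_0=\Pi$. Assume them for $d$.

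Let $E_i$ denote averaging over the blocks of $\mathcal P_i$. The operator of a round with partition $\mathcal P_i$ is block diagonal, with rescaled copies of $P_d$ as its blocks. Its $k$th power is therefore within $2^{-k}$ of $E_i$. All these operators are contractions, so $P_{d+1}$ is within $(2K^2+1)2^{-k}\le1/4$ of $(E_1E_2E_1)^{K^2}$.

On the range of $E_1$, the operator $E_1E_2E_1$ is the random walk on a path of $K$ sites that moves to each neighbor with probability $1/4$. Its eigenvalues are $\cos^2(\pi i/2K)$ for $0\le i<K$. Hence

$$\|P_{d+1}-\Pi\|\le\tfrac14+\cos^{2K^2}(\pi/2K)\le\tfrac14+e^{-\pi^2/4}\le\tfrac12 .$$

Now let $1\le j\le d+1$. In the first and third steps of a round, the density of $z_u$ is at most $1/(K\ell)$. An interval of length $\ell^j$ then has mass at most $\ell^{j-1}/K\le K^{-j}$. In the second step, the gaps between blocks are at least $3/(4K)-\ell>\ell$. The interval meets at most one block, so its mass is at most $K^{-1}K^{-(j-1)}$. □

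**Theorem 2.** *For every $\gamma\in(0,1/2)$ there are exchangeable indicator Markov chains, with intensities at most 1, for which $Z^n$ converges to a process that satisfies (4) and is not a quantile process.*

**Proof.** Since $1/\ell$ is of order $K^2\log K$, we can choose $K$ with $\log K/\log(1/\ell)\ge\gamma$. Choose $\varepsilon>0$ with $\varepsilon(1+\tau)\le\min(T,1)$. From the mixer of depth $d$, define

$$Z^{(d)}_t=\frac{tz_0}4\ \ (t\le\varepsilon),\qquad Z^{(d)}_{\varepsilon(1+u)}=\frac{\varepsilon(z_u+u)}4\ \ (0\le u\le\tau),$$

and keep $Z^{(d)}$ constant afterwards. Its values lie in $[0,1/4]$ and its speed lies in $[0,1/2]$.

We claim that $Z^{(d)}$ is a limit of scaled birth chains with rates at most $n/2$. A Poisson process with a random rate is a birth chain, because its current value is a sufficient statistic for the rate. The random rate $nz_0/4$ therefore produces the segment $[0,\varepsilon]$.

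Unfolding the recursion divides the remaining time into finitely many deterministic intervals. On each of them, all blocks perform one of the following three motions.

1. *Deterministic affine motion.* The velocity field $v(t,x)$ is smooth near almost every path. The rate $nv(t,m/n)$ reproduces the motion, by the law of large numbers for density dependent chains (Ethier and Kurtz 1986, Chapter 11).
2. *The first part of (5).* The path rises at speed $1/4$ until it reaches a fixed level $x^*$ attached to its block. Use the rate $n/4$ below $\lfloor nx^*\rfloor$ and zero otherwise. Almost every path starts strictly below $x^*$ and arrives strictly before the interval ends. So the chain ends exactly at $\lfloor nx^*\rfloor$ with probability tending to one.
3. *The part of (5) with $1\le u\le2$.* Use the rates of a Poisson process with random rate $n(1+V)/4$, started from $\lfloor nx^*\rfloor$.

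In the last two cases the blocks stay a positive distance apart, so at each time we use the rule of the nearest block. The Markov property lets us concatenate the finitely many intervals, which proves the claim.

Set the rates to zero above level $n/2$, which does not affect the limit, and assign each transition to a uniformly chosen survivor. The result is an exchangeable indicator Markov chain with intensities at most 1. It is its own mimicking chain.

The processes $Z^{(d)}$ are tight. Let $Z$ be a subsequential limit as $d\to\infty$. By a diagonal choice, $Z$ is also a limit of such chains. For $t\ge\varepsilon$, Lemma 2 shows that every open interval of length $\varepsilon\ell^j/4$ has mass at most $K^{-j}$ under the law of $Z_t$. For $0<t\le\varepsilon$, that law is uniform on $[0,t/4]$. This proves (4).

Finally, $Z_\varepsilon$ and $Z_T$ are uniform on intervals and have correlation at most $1/2$, by Lemma 2. For a quantile process the correlation would be 1. □

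Theorem 1 also covers a uniform modulus $o(\delta^{1/2})$. We do not know whether (4) with $\gamma=1/2$ suffices.

## 3 DOUBLY STOCHASTIC POOLS

Let $X$ be a measurable process with values in $[x_0,1]$, where $x_0>0$, whose law does not depend on $n$. Suppose that, given $X$, the names default independently with intensity $X$. Then $L^n$ converges to

$$L_t=1-\exp\Big(-\int_0^tX_u\,du\Big).$$

We make no assumption on the law $\nu_t$ of $L_t$. Let $v_t(x)=\mathbb E(X_t\mid L_t=x)$, chosen jointly measurable with values in $[0,1]$.

### 3.1 Rank Diffusion

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. An atom $x$ of $\nu_t$ with mass $a$ occupies the open interval of ranks

$$u=\nu_t[0,x)+a\Phi(z),\qquad z\in\mathbb R.$$

At these ranks define

$$b(t,u)=-\frac{v_t(x)}x\,a\,z\varphi(z),\qquad\sigma(t,u)=\sqrt{\frac{v_t(x)}x}\;a\,\varphi(z),$$

and put $b=\sigma=0$ at all other ranks. Consider the equation on $[0,1]$

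$$dU_t=b(t,U_t)\,dt+\sigma(t,U_t)\,dW_t,\tag{6}$$

where $W$ is a Brownian motion.

We check uniqueness on $[s,T]$ for $s>0$. There, all the $\nu_t$ are carried by one compact set $\mathcal K\subset(0,1)$. As functions of $y=\Phi(z)$, the quantities $\varphi(z)$ and $z\varphi(z)$ vanish at $0$ and $1$. Their derivatives are $-z$ and $1-z^2$, and $z^2\le-2\log\min(y,1-y)$. So both have modulus of continuity $A\chi$, where $\chi(\delta)=\delta\log(e/\delta)$.

We have $a\chi(\delta/a)\le\chi(\delta)$ for $\delta\le a\le1$, and the coefficients vanish at the ends of every atom interval. Hence $b(t,\cdot)$ and $\sigma(t,\cdot)$ have modulus $A\chi$ on $[0,1]$, uniformly in $t\in[s,T]$.

The argument of Yamada and Watanabe (1971) now applies. Since $\sigma$ is $1/2$-Hölder, the difference of two solutions with the same $W$ and the same initial value has no local time at zero. Tanaka's formula and the concavity of $\chi$ give
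$$\mathbb E|U_t-U_t'|\le A\int_s^t\chi(\mathbb E|U_u-U'_u|)\,du.$$
Since $\int_{0+}d\delta/\chi(\delta)=\infty$, the solutions coincide. Uniqueness in law follows.

### 3.2 Convergence

**Theorem 3.** *In the setting of this section, there is a solution $(U_t)_{0<t\le T}$ of (6) with uniform marginals, and it is unique in law. The sequence $Z^n$ converges in distribution to a continuous version of $(q_t(U_t))$, started at zero. In particular, the limit is the quantile process whenever $\nu_t$ has no atoms for almost every $t$.*

**Proof.** Fix $s>0$ and let $t\in[s,T]$. Write $f_m(x)=\binom nmx^m(1-x)^{n-m}$, and put

$$\pi_m=\int f_m\,d\nu_t,\qquad\tilde\pi_m=\int f_mv_t\,d\nu_t,\qquad J_m=(n-m)\tilde\pi_m .$$

Then $\pi_m=\mathbb P(C_t=m)$, the birth rate is $r_m=J_m/\pi_m$, and $\partial_t\mathbb P(C_t\le m)=-J_m$ for almost every $t$.

Let $U^n_t$ be the value of $\sum_{i<m}\pi_i+\pi_m/2$ at $m=C_t$. At that state, the drift and the predictable variance rate of $U^n$ are

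$$b_n=\tfrac12\big[r_m(\pi_{m+1}-\pi_m)+(n-m)(\tilde\pi_m-\tilde\pi_{m-1})-\tilde\pi_{m-1}\big],\qquad\sigma_n^2=\tfrac14r_m(\pi_m+\pi_{m+1})^2.\tag{7}$$

Indeed, jumps contribute $r_m(\pi_m+\pi_{m+1})/2$ to the drift, and the time derivative contributes $-(J_m+J_{m-1})/2$.

Put $z=(m-nx)/\sqrt{nx(1-x)}$. Stirling's formula gives the binomial local limit theorem and the bound $f_m(x)\le An^{-1/2}e^{-cz^2}$ on $\mathcal K$. Combining these with $f_{m+1}/f_m=(n-m)x/((m+1)(1-x))$, we obtain

$$\sqrt n\,f_m(x)=\frac{\varphi(z)}{\sqrt{x(1-x)}}+o(1),\qquad n\,(f_{m+1}-f_m)(x)=-\frac{z\varphi(z)}{x(1-x)}+o(1),\tag{8}$$

uniformly in $m$ and $x\in\mathcal K$. So $b_n$ and $\sigma_n$ are uniformly bounded, and the jumps of $U^n$ are $O(n^{-1/2})$. Thus $U^n$ is tight on $[s,T]$, with continuous limits. These limits have uniform marginals because $\max_m\pi_m\to0$.

Fix $t$, realize $m=C_t$ as a binomial variable with parameters $n$ and $L_t$, and condition on $L_t=x$. Let $a=\nu_t\{x\}$. The variable $z$ is tight, while its analogue at any $x'\ne x$ tends to $\pm\infty$. Integrating (8) and using bounded convergence, we find

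$$\sqrt n\,\pi_m=\frac{a\varphi(z)}{\sqrt{x(1-x)}}+o_{\mathbb P}(1),\qquad n(\pi_{m+1}-\pi_m)=-\frac{a\,z\varphi(z)}{x(1-x)}+o_{\mathbb P}(1).$$

These relations persist when the index is shifted by one. They also hold for $\tilde\pi$, with $av_t(x)$ in place of $a$. Likewise, the central limit theorem gives

$$U^n_t=\nu_t[0,x)+a\Phi(z)+o_{\mathbb P}(1).$$

If $a>0$, then $r_m/n\to(1-x)v_t(x)$. Substitution in (7) shows that $b_n-b(t,U^n_t)$ and $\sigma_n^2-\sigma^2(t,U_t^n)$ tend to zero in probability. If $a=0$, then $b_n$ and $\sigma_n$ tend to zero, because $r_m\le n$. The rank $\nu_t[0,x)$ lies in no open atom interval, so the same conclusion follows from the continuity of $b(t,\cdot)$ and $\sigma(t,\cdot)$. By bounded convergence,

$$\mathbb E\int_s^T\big(|b_n-b(t,U^n_t)|+|\sigma_n^2-\sigma^2(t,U^n_t)|\big)\,dt\to0.$$

The coefficients are bounded and continuous in $u$, so every limit of $U^n$ solves the martingale problem of (6) with $U_s$ uniform. By uniqueness, $U^n\Rightarrow U$ on $[s,T]$. These limits are consistent as $s\downarrow0$.

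Finally, $Z^n_t=q^n_t(U_t^n)$, where $q_t^n$ is the quantile function of $Z^n_t$. We have $q^n_t(u_n)\to q_t(u)$ whenever $u_n\to u\in(0,1)$ and $q_t$ is continuous at $u$. Since $U_t$ is uniform, the finite-dimensional laws of $Z^n$ converge to those of $(q_t(U_t))$. Tightness completes the proof. □

## 4 HETEROGENEOUS POOLS

In a heterogeneous pool, the identities of the defaulted names carry information about the past. We determine when this is enough to restore the dynamics.

### 4.1 Implied Factor

Let $\mathcal W\subset C[0,T]$ be a compact set of loading functions with values in $(0,1]$. The names have loadings $w_1,\dots,w_n\in\mathcal W$, whose empirical law converges to a law $\eta$ with support $\mathcal W$.

A *factor* is a measurable process $X$ with values in $[0,1]$. We regard it as a random element of the space $\mathcal X$ of measurable $[0,1]$-valued functions with the weak topology of $L^2[0,T]$. This space is compact and metrizable. Given $X$, the names default independently with intensities $w_i(t)X_t$. Thus

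$$N^i_t=\mathbf 1\big(\mathcal E_i\le H_t(w_i,X)\big),\qquad H_t(w,x)=\int_0^tw(u)x_u\,du,\tag{9}$$

where the $\mathcal E_i$ are independent standard exponential variables, independent of $X$.

The rates (1) are $(1-B^i)w_i(t)y_n(t,B)$, where $y_n(t,B)=\mathbb E(X_t\mid N_t=B)$. We call $Y_t^n=y_n(t,M_t)$ the *implied factor*. By the random time change construction (Ethier and Kurtz 1986, Chapter 6), $M$ has the representation (9) with $Y^n$ in place of $X$. Here $Y^n$ depends on the exponential variables, so we need a law of large numbers that is uniform over $\mathcal X$.

For continuous $\phi\ge0$ on $\mathcal W$, put
$$\Psi_t(\phi,x)=\int\phi(w)\big(1-e^{-H_t(w,x)}\big)\,\eta(dw).$$
Then

$$\sup_{t\le T,\,x\in\mathcal X}\Big|\frac1n\sum_i\phi(w_i)\mathbf 1\big(\mathcal E_i\le H_t(w_i,x)\big)-\Psi_t(\phi,x)\Big|\to0\tag{10}$$

in probability. To see this, note that the functions $H_t(\cdot,x)$ are bounded and $T$-Lipschitz on $\mathcal W$. For each $\varepsilon>0$ they therefore have a finite uniform $\varepsilon$-net. Apply the law of large numbers to the members of the net shifted by $\pm\varepsilon$, and use monotonicity.

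In particular, $L^n\Rightarrow\Psi(1,X)$. We call the mimicking *faithful* for $X$ if $Z^n$ has the same limit.

The map $x\mapsto\Psi(1,x)$ is continuous from $\mathcal X$ to $C[0,T]$. It is also injective. Its time derivative is $x_tG_t(x)$, where $G_t(x)=\int w(t)e^{-H_t(w,x)}\eta(dw)\ge c$ and $|G_t(x)-G_t(x')|\le\int_0^t|x-x'|$. Equal images thus give $c|x_t-x_t'|\le\int_0^t|x-x'|$ almost everywhere, and Gronwall's inequality gives $x=x'$. By compactness and (10),

$$\text{the mimicking is faithful for }X\quad\Longleftrightarrow\quad Y^n\Rightarrow X\ \text{in }\mathcal X.\tag{11}$$

### 4.2 Recovery of the Dynamics

**Condition 2.** *For every $t<T$, the linear span of $\mathcal W$ is dense in $L^1[0,t]$.*

The condition fails for finitely many classes of names. It holds for $\{e^{-\theta t}:\theta\in I\}$ whenever $I$ is an interval of positive length, however short, by uniqueness of the Laplace transform.

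**Theorem 4.** *In the model (9), the mimicking is faithful for every factor if and only if Condition 2 holds. With or without that condition, it can be faithful for a given $X$ only if, for almost every $t$, $X_t$ is almost surely a function of the cumulative hazards $(H_t(w,X))_{w\in\mathcal W}$.*

**Proof.** Assume Condition 2 and let $Y$ be a subsequential limit of $Y^n$. Fix $t<T$ and a sequence $(\phi_j)$ dense among the nonnegative continuous functions on $\mathcal W$. Since $M_t$ and $N_t$ have the same law, (10) shows that $(\Psi_t(\phi_j,Y))_j$ and $(\Psi_t(\phi_j,X))_j$ have the same law.

The sequence $(\Psi_t(\phi_j,x))_j$ determines $H_t(w,x)$ for $\eta$-almost every $w$, and hence for every $w\in\mathcal W$. By Condition 2, it determines $x$ on $[0,t]$. The inverse map is continuous by compactness. So $Y$ and $X$ have the same law on $[0,t]$. Let $t\uparrow T$ and use (11).

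Suppose that Condition 2 fails at some $s<T$. By the Hahn–Banach theorem there is a nonzero $h$ on $[0,s]$ with $|h|\le1/2$ and $\int_0^swh=0$ for all $w\in\mathcal W$. With a fair random sign $\zeta$, define

$$X^\pm_t=\tfrac12+\zeta h(t)\ \ (t\le s),\qquad X_t^\pm=\tfrac12\pm\tfrac12\zeta\ \ (t>s).\tag{12}$$

The two factors agree up to time $s$. For $t>s$ we have $H_t(w,X^\pm)=\frac12\int_0^sw+X^\pm_t\int_s^tw$. Hence $(X_t,N_t)$ has the same law under both factors, for every $t$. They give the same mimicking chain and the same implied factor. But $X^+$ and $X^-$ have different laws, so (11) fails for at least one of them.

For the last claim, let $\mathcal H_t$ be generated by the cumulative hazards at time $t$. Given $\mathcal H_t$, the variables $N_t$ and $X_t$ are independent. Jensen's inequality gives

$$\mathbb E\int_0^T(Y^n_t)^2dt=\int_0^T\mathbb E\big[\mathbb E(X_t\mid N_t)^2\big]dt\le\int_0^T\mathbb E\big[\mathbb E(X_t\mid\mathcal H_t)^2\big]dt.$$

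The squared norm is lower semicontinuous on $\mathcal X$. If $Y^n\Rightarrow X$, the right side is therefore at least $\mathbb E\int_0^TX_t^2dt$. This forces $X_t=\mathbb E(X_t\mid\mathcal H_t)$ for almost every $t$. □

### 4.3 Rate of Recovery

Recovery under Condition 2 can be extremely slow. Define the worst-case error

$$\Delta_n=\sup_X\ \inf\ \mathbb E\sup_{t\le T}|L^n_t-Z^n_t|,$$

where the supremum is over all factors and the infimum is over all couplings of the two paths. The upper bound below uses polynomial approximation, as in classical stability estimates for moment problems (Talenti 1987).

**Theorem 5.** *In the model (9) with $w_i(t)=e^{-it/n}$, there are constants $c,A>0$, depending only on $T$, such that for all large $n$*

$$c\,\frac{\log\log n}{\log n}\le\Delta_n\le A\,\frac{\log\log n}{\log n}.$$

**Proof.** *Upper bound.* Couple the representations (9) of $N$ and $M$ so that $N_T=M_T$. Divide the names into consecutive groups with sizes between $\sqrt n/2$ and $2\sqrt n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability at most $1/n$, the empirical distribution function of the exponential variables in every group is within $n^{-1/5}$ of its mean, in both representations. We work outside that event.

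Let $\theta\in[0,1]$ be within $1/n$ of $i/n$ for some name $i$ in a group. At every $t$, the defaulted fraction of that group under $N$ is within $An^{-1/5}$ of

$$1-\exp\Big(-\int_0^te^{-\theta u}X_u\,du\Big).\tag{13}$$

The same holds for $M$ and $Y^n$. Put $f=X-Y^n$, so that $|f|\le1$. Since $N_T=M_T$,

$$\sup_{0\le\theta\le1}\Big|\int_0^Te^{-\theta u}f_u\,du\Big|\le An^{-1/5}.\tag{14}$$

For each $y_0\in[0,1]$ and $d\ge1$, there is a polynomial $P$ of degree at most $d$ with $0\le P\le1$ on $[0,1]$ and $\int_0^1|P-\mathbf 1_{[0,y_0]}|\le A/d$. To obtain it, substitute $y=(1+\cos\alpha)/2$ and convolve in $\alpha$ with the Jackson kernel. This kernel is an even, nonnegative trigonometric polynomial of degree at most $d$, with unit mass and first absolute moment at most $A/d$. Expansion in shifted Chebyshev polynomials shows that the absolute coefficients of $P$ sum to at most $2(d+1)6^d$.

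Now substitute $y(u)=(1-e^{-u/d})/(1-e^{-T/d})$, which is bi-Lipschitz on $[0,T]$ uniformly in $d$, and take $y_0=y(t)$. The function $P(y(u))$ is a combination of $e^{-ju/d}$, $0\le j\le d$, whose absolute coefficients sum to at most $(Ad)^d$. Hence (14) gives

$$\sup_{t\le T}\Big|\int_0^tf_u\,du\Big|\le\frac Ad+(Ad)^dn^{-1/5}.$$

Take $d=\lfloor\log n/(10\log\log n)\rfloor$. For large $n$, the second term is at most $n^{-1/10}$. Integration by parts then bounds $|\int_0^te^{-\theta u}f_u\,du|$ by $A/d$, uniformly in $t$ and $\theta$. Averaging (13) over the groups gives $\sup_t|L_t^n-Z^n_t|\le A/d$.

*Lower bound.* Let $s=T/2$ and $d=\lceil5\log n/\log\log n\rceil$. There is a function $h$ on $[0,s]$ with values $\pm1/2$ and $d$ sign changes that is orthogonal to all polynomials of degree less than $d$. One may take half the sign of the degree $d$ Chebyshev polynomial of the second kind, rescaled to $[0,s]$. Taylor's formula gives, for large $n$,

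$$\Big|\int_0^sw_ih\Big|\le\frac{s^{d+1}}{d!}\le n^{-4}.$$

Define $X^\pm$ by (12). Let $\pi_t^\pm$ and $y^\pm$ be the corresponding laws of $N_t$ and conditional means of $X_t$.

The two models agree up to time $s$. For $t>s$ and a given value of $X_t$, the default probabilities of each name differ between them by at most $2n^{-4}$. The two laws of $(X_t,N_t)$ are thus within $2n^{-3}$ in total variation, and

$$\sum_B\pi^+_t|y^+-y^-|\le\sum_B|\pi^+_ty^+-\pi^-_ty^-|+\sum_B|\pi_t^+-\pi_t^-|\le An^{-3}.$$

Couple the two mimicking chains so that they jump together whenever possible. While they agree, they separate at rate at most $n|y^+-y^-|$. They therefore coincide on $[0,T]$ with probability at least $1-An^{-2}$.

After changing the sign of $h$ if necessary, we have $h=1/2$ on an interval $(t_1,t_2)$ of length at least $s/(d+1)$. Consider the functional

$$F(l)=\min(l_{t_2}-l_{t_1},\ l_T-l_s),$$

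which is 2-Lipschitz in the uniform norm. The factor $X^-$ always vanishes on one of these two intervals, so $F(L^n)=0$ under $X^-$.

The factor $X^+$ equals 1 on both intervals when $\zeta=1$. Given this event, both increments of $L^n$ have mean at least $c/d$ and variance at most $1/n$. So $\mathbb EF(L^n)\ge c/d$ under $X^+$. Comparing each model with its mimicking chain gives $c/d\le4\Delta_n+An^{-2}$, as required. □

## 5 EXAMPLES

We illustrate the results on two homogeneous doubly stochastic pools. All values are exact limits as $n\to\infty$.

In the first, $T=2$, and $X$ takes independent uniform values on $[0,1]$ in the first and second years. The laws $\nu_t$ have densities that are bounded uniformly away from time zero, so Theorem 1 applies. In the limit of the mimicking chain, the cumulative hazard $-\log(1-Z_t)$ equals $U$ at time 1. At time 2 it equals $\sqrt{2U}$ if $U\le1/2$, and $2-\sqrt{2(1-U)}$ otherwise.

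Consider the event that the hazard accumulated in the second year exceeds $1-\varepsilon$, where $\varepsilon<1/2$. Its limiting probability is $\varepsilon$ under $N$. Under $M$ it is

$$1-\varepsilon-\sqrt{1-2\varepsilon}\sim\varepsilon^2/2\qquad(\varepsilon\downarrow0).$$

A forward loss with probability $10^{-2}$ is thus assigned probability about $5.05\times10^{-5}$, although the loss distribution at every single date is exact.

In the second example there are two equally likely scenarios, with intensities bounded away from zero. Their loss curves differ on $(0,t_1)$, coincide on $[t_1,t_2]$, and differ on $(t_2,T]$. Outside $[t_1,t_2]$ the coefficients of (6) vanish at rank $1/2$, so $U$ cannot cross that rank. On $[t_1,t_2]$ there is a single atom $x_t$, and Itô's formula shows that $z_t=\Phi^{-1}(U_t)$ satisfies

$$dz_t=-\tfrac12\kappa_tz_t\,dt+\sqrt{\kappa_t}\,dW_t,\qquad\kappa_t=\frac d{dt}\log\frac{x_t}{1-x_t}.$$

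By the Gaussian orthant formula, the limit leaves the common segment on the side from which it entered with probability

$$\frac12+\frac1\pi\arcsin\sqrt{\frac{x_{t_1}(1-x_{t_2})}{x_{t_2}(1-x_{t_1})}}.$$

This equals $3/4$ if the odds of default double along the segment. The quantile process gives 1, and every Markov process with these marginals gives $1/2$. The limit in Theorem 3 is therefore neither: the chain retains part of its history in fluctuations of order $\sqrt n$, which disappear from the limiting state.
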